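\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Directed Information with Rate-Limited Feedback:\\ A Harmonic Law for Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback capacity is obtained by maximizing directed information, on the premise that the encoder learns every channel output exactly. On continuous alphabets, no link of finite rate can provide this.

We ask how much feedback is needed on linear Gaussian channels with nonsingular noise and an average energy constraint. Let $C^{fb}$ be the feedback capacity. Let $C(R)$ be the largest message information that can be delivered when the receiver controls a noiseless feedback link carrying directed information at most $R$. We prove that
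\[
1/C(R)\le 1/C^{fb}+1/R
\]
for every horizon, number of antennas, linear intersymbol interference and noise covariance. The coefficient of $1/R$ cannot be lowered, even by nonlinear schemes: time-varying scalar channels approach it as $R/C^{fb}\to\infty$. With shared randomness, the law holds with $5/R$ in place of $1/R$ for zero-delay prefix-free feedback of expected total length $R$. The proof reduces the problem to nonanticipative compression of the optimal feedback signal, and bounds the cost of that compression by a determinant inequality for triangular contractions.

The law does not extend to general channels. On a family of finite-alphabet channels with input memory only, feedback exponential in $C^{fb}$ is needed to attain any fixed fraction of $C^{fb}$ greater than $11/12$.
\end{abstract}

\section{Introduction}

Let $X^n=(X_0,\ldots,X_n)$ and $Y^n=(Y_0,\ldots,Y_n)$ be the inputs and outputs of a nonanticipative channel. The directed information \cite{marko,massey} from $X^n$ to $Y^n$ is
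\begin{equation}
I(X^n\to Y^n)\triangleq\sum_{i=0}^n I(X^i;Y_i|Y^{i-1}).
\end{equation}
Charalambous and Stavrou \cite{cs} study this functional on Polish alphabets, with a view to two extremum problems. Its maximum over encoders gives the feedback capacity. Its minimum over reproduction kernels gives the nonanticipative rate distortion function (RDF) \cite{gp}. Here the second problem is used to answer a question about the first: how much information must travel on the feedback link for the feedback capacity to be nearly attained?

\medskip
\noi{\bf Gaussian channels with memory and feedback.} Consider the channel
\begin{equation}\label{eq:channel}
Y=HX+Z,\qquad \E|X|^2\le P,
\end{equation}
where $X$ and $Y$ stack the vector-valued inputs and outputs at times $0,\ldots,n$, the matrix $H\ne0$ is block lower triangular, and $Z$ is centered Gaussian with nonsingular covariance. Denote the supremum of $I(X^n\to Y^n)$ by $C^{fb}_{0,n}(P)$. Cover and Pombra \cite{cp} expressed it as a determinant maximization, which is a convex program \cite{vbw}. The stationary problem is treated in \cite{kim,skh}, and most recently in \cite{fay,su}. All of these works assume exact feedback.

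\medskip
\noi{\bf Imperfect feedback.} For white noise, where feedback does not change capacity, the effects of quantized, rate-limited and noisy feedback on coding schemes and their reliability are studied in \cite{mw,mgw,bys}. For colored noise, \cite{le} bounds the rates of linear schemes with noisy feedback. For finite-state channels, \cite{pwg,apw} give multi-letter characterizations when the feedback is a fixed function, or a sample, of the output. We know of no earlier bound on the capacity lost to rate-limited feedback in \eqref{eq:channel} that vanishes as the feedback rate grows, uniformly in the dimension. Quantizing every output accurately costs a number of bits proportional to the dimension, whereas the capacity per dimension can be arbitrarily small.

\medskip
We show that the relevant scale is the capacity itself. Let $C_{0,n}(P,R)$ be the capacity when the directed information on the feedback link is at most $R$ (Definition~\ref{def:cap}). The results are the following.
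\begin{itemize}
\item[R1)] Every channel \eqref{eq:channel} obeys the harmonic law
\begin{equation}\label{eq:law}
\frac1{C_{0,n}(P,R)}\le\frac1{C^{fb}_{0,n}(P)}+\frac1R .
\end{equation}
Thus feedback of size $C^{fb}_{0,n}(P)/\epsilon$ attains a fraction $1-\epsilon$ of the feedback capacity.
\item[R2)] With shared randomness, the same holds with $5/R$ in place of $1/R$ when the feedback consists of prefix-free binary words, sent without delay, of expected total length $R$. A channel coding theorem follows.
\item[R3)] No coefficient smaller than $1$ can multiply $1/R$ in \eqref{eq:law}. This converse covers arbitrary nonlinear encoders and feedback rules.
\item[R4)] Outside the linear Gaussian class, the feedback required can be exponential in the capacity. This happens already for two uses of a finite-alphabet channel with input memory only.
\end{itemize}

The main new tool is the determinant inequality of Theorem~\ref{thm:det}. It is a sharp relative of the weak-type estimate for triangular truncation \cite{gk}. The optimality conditions to which we apply it are a matrix form of those in \cite{vbw,kim}. Paying for feedback quantization with transmit power is familiar for white noise \cite{mw}. For R2) we combine dithered quantization \cite{zf} with the sampling idea of \cite{cmp}. The proof of R3) uses a variational equality from \cite{cs} and the entropy power recursion of \cite{tsm,kh}. The channel in R4) embeds the index problem of one-way communication \cite{knr}.

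Section~\ref{sec:model} defines the model. Section~\ref{sec:prop} studies the optimal feedback filter. Section~\ref{sec:law} proves R1) and R2), and Section~\ref{sec:conv} states R3) and R4). Background facts and the longer proofs are in the appendices.

\section{Nonanticipative Channels with Rate-Limited Feedback}\label{sec:model}

\noi{\bf Notations and Preliminaries.}\\
All alphabets are Polish and all logarithms are natural. Energy, information and length are totals over the times $0,\ldots,n$. For matrices, $\langle A,B\rangle=\tr(A^\T B)$ and $\|A\|^2=\langle A,A\rangle$. A matrix is a \emph{contraction} if $A^\T A\preceq I$. A matrix whose rows and columns are grouped by time is \emph{causal} if it is block lower triangular. It is \emph{strictly causal} if its diagonal blocks also vanish. We write $[A]_<$ for the strictly causal part of $A$, so that $\langle A,E\rangle=\langle[A]_<,E\rangle$ for every strictly causal $E$.

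\medskip
\noi{\bf Feedback Link.}\\
Let the channel be given by kernels $q_i(dy_i|y^{i-1},x^i)$, as in \cite{cs}. A \emph{scheme} consists of a message variable $M$, feedback kernels $r_i(du_i|u^{i-1},y^{i-1})$ operated by the receiver, and measurable encoding maps $X_i=f_i(M,U^i)$. The variables are generated in the order
\[
M,\ U_0,\ X_0,\ Y_0,\ U_1,\ X_1,\ Y_1,\ \ldots,\ U_n,\ X_n,\ Y_n .
\]
In particular, $U_0$ is independent of $M$ and serves as shared randomness. The forward and backward information of the scheme are
\begin{equation}
\mathbb I_f\triangleq I(M;Y^n,U^n),\qquad \mathbb I_b\triangleq\sum_{i=1}^n I(Y^{i-1};U_i|U^{i-1}).
\end{equation}
A scheme is \emph{zero-delay digital} if, for $i\ge1$, $U_i$ is a binary word from a prefix-free set determined by $U^{i-1}$. This set may consist of the empty word alone. The \emph{length} of such a scheme is $\log2$ times the expected total number of bits.

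\begin{definition}(Capacity with rate-limited feedback)\label{def:cap}\\
$C_{0,n}(P,R)$ is the supremum of $\mathbb I_f$ over schemes with $\E|X|^2\le P$ and $\mathbb I_b\le R$. Likewise, $C^{zd}_{0,n}(P,R)$ is the supremum over zero-delay digital schemes with $\E|X|^2\le P$ and length at most $R$. The argument $P$ is omitted when there is no transmission cost.
\end{definition}

The length of a digital scheme is at least $\sum_{i\ge1}H(U_i|U^{i-1})\ge\mathbb I_b$. Moreover,
\begin{equation}\label{eq:fwd}
\mathbb I_f=\sum_{i=0}^nI(M;Y_i|Y^{i-1},U^i)\le\sum_{i=0}^nI(M,U^i;Y_i|Y^{i-1})=I(X^n\to Y^n).
\end{equation}
Hence $C^{zd}_{0,n}(P,R)\le C_{0,n}(P,R)\le C^{fb}_{0,n}(P)$.

\medskip
\noi{\bf Gaussian Channel.}\\
Let $d$ and $N$ be the total dimensions of $X$ and $Y$ in \eqref{eq:channel}. Multiplying $Y$ by the inverse Cholesky factor of the noise covariance is a causal operation with a causal inverse, and it changes none of the quantities above. We therefore assume from now on that
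\begin{equation}\label{eq:white}
Y=HX+W,\qquad W\sim\mathcal N(0,I_N),\qquad H\ne0\text{ causal}.
\end{equation}
The noise $(W_i,\ldots,W_n)$ is independent of everything generated before $Y_i$.

\section{Properties of the Optimal Feedback Filter}\label{sec:prop}

\subsection{Optimality Conditions}

Let $B\in\mathbb R^{d\times N}$ be strictly causal, and let $V\sim\mathcal N(0,K)$ be independent of $W$. With exact feedback, the encoder can realize the \emph{ideal system}
\begin{equation}
X^\circ=BW+V,\qquad Y^\circ=HX^\circ+W=(I+HB)W+HV.
\end{equation}
Its energy is $P_0=\|B\|^2+\tr K$. Write the covariance of $Y^\circ$ as $K_Y=GG^\T$, with $G$ lower triangular and positive on the diagonal. For $\lambda>0$ define
\begin{equation}
\Theta\triangleq G^{-1}(I+HB),\qquad J\triangleq\lambda^{-1/2}G^{-1}H .
\end{equation}
Then $J$ is causal, $\Theta$ is lower triangular with positive diagonal, and
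\begin{equation}\label{eq:unit}
\Theta\Theta^\T+\lambda JKJ^\T=I .
\end{equation}
In particular, $\Theta$ is a contraction. Since $\det(I+HB)=1$,
\begin{equation}
c\triangleq I(V;Y^\circ)=I(X^\circ\to Y^\circ)=\log\det G=-\log\det\Theta .
\end{equation}
Call the triple $(B,K,\lambda)$ \emph{critical} if
\begin{equation}\label{eq:crit}
J^\T J\preceq I,\qquad J^\T JK=K,\qquad\sqrt\lambda\,B=[J^\T\Theta]_< .
\end{equation}

\begin{lemma}(Critical triples)\label{lem:crit}\\
1) If $(B,K,\lambda)$ is critical, then every feedback input of finite energy satisfies, with $\Delta\triangleq X-BW$,
\begin{equation}\label{eq:gap}
I(X^n\to Y^n)\le c+\frac\lambda2\big(\E|X|^2-P_0\big)-\frac\lambda2\,\E\,\Delta^\T(I-J^\T J)\Delta .
\end{equation}
In particular, $C^{fb}_{0,n}(P_0)=c$.\\
2) If $(B,K,\lambda)$ is critical, then $X_i^\circ$ is independent of $(Y_0^\circ,\ldots,Y^\circ_{i-1})$ for every $i$.\\
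3) For every $P_0>0$ there is a critical triple of energy $P_0$. The function $C^{fb}_{0,n}$ is continuous on $[0,\infty)$ and vanishes at $0$.
\end{lemma}

\begin{proof}
1) Apply the variational equality F1 of Appendix~\ref{app:back} with the test distribution $\mathcal N(0,K_Y)$. It gives
\[
I(X^n\to Y^n)\le c+\tfrac12\big(\E|G^{-1}Y|^2-N\big).
\]
We have $G^{-1}Y=\sqrt\lambda J\Delta+\Theta W$. The matrix $\E[\Delta W^\T]$ is strictly causal, so \eqref{eq:crit} gives $\E\,\Delta^\T J^\T\Theta W=\sqrt\lambda\,\E\,\Delta^\T BW$. By \eqref{eq:unit} and \eqref{eq:crit}, $\|\Theta\|^2=N-\lambda\tr K$. Therefore
\[
\E|G^{-1}Y|^2-N=\lambda\big(\E|J\Delta|^2+2\E\,\Delta^\T BW-\tr K\big).
\]
Substituting $2\E\,\Delta^\T BW=\E|X|^2-\E|\Delta|^2-\|B\|^2$ proves \eqref{eq:gap}.

2) By \eqref{eq:crit} and \eqref{eq:unit}, $\lambda KJ^\T=J^\T(I-\Theta\Theta^\T)$. Hence
\[
\sqrt\lambda\,\E\big[X^\circ(G^{-1}Y^\circ)^\T\big]=\sqrt\lambda B\Theta^\T+\lambda KJ^\T
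=J^\T-\big(J^\T\Theta-[J^\T\Theta]_<\big)\Theta^\T .
\]
The right side is block upper triangular. The variables are jointly Gaussian and $G$ is lower triangular, so the claim follows.

3) Let $\Phi(P)$ be the maximum of $\frac12\log\det K_Y$ over the compact set of pairs $(B,K)$ of energy at most $P$. In the variables $B$ and $K_X=BB^\T+K$, the matrix $K_Y$ is affine and the constraint $K_X\succeq BB^\T$ is convex. So $\Phi$ is concave. It tends to $\Phi(0)=0$ as $P\downarrow0$, and it is unbounded because $H\ne0$.

Thus $\Phi$ is continuous and has a supergradient $\lambda/2>0$ at $P_0$. A maximizer at $P_0$ has energy exactly $P_0$, and it maximizes
\[
\tfrac12\log\det K_Y-\tfrac\lambda2\big(\|B\|^2+\tr K\big)
\]
over all pairs. Perturbing $K$ to $K+tvv^\T$ with $t\ge0$ gives $J^\T J\preceq I$. Perturbing it to $(1+t)K$ gives $\tr[(I-J^\T J)K]=0$, whence $(I-J^\T J)K=0$. Perturbing $B$ in strictly causal directions gives $[H^\T K_Y^{-1}(I+HB)]_<=\lambda B$, which is the last condition in \eqref{eq:crit}. Finally, $C^{fb}_{0,n}=\Phi$ by 1).
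\end{proof}

\subsection{A Determinant Inequality for Triangular Contractions}

The matrix $J^\T(2I-\Theta^\T)$ is block upper triangular, so a critical filter can be written as
\[
\sqrt\lambda B=-\big[J^\T(2I-\Theta-\Theta^\T)\big]_< .
\]
Here $2I-\Theta-\Theta^\T$ is positive semidefinite, with trace at most $2c$. The normalized filter is therefore the triangular truncation of a matrix of trace norm at most twice the capacity. This suggests, by the theory in \cite{gk}, that only of order $c$ directions in the noise matter. The next theorem gives the quantitative statement we need.

\begin{theorem}(Determinant inequality)\label{thm:det}\\
Let $J\in\mathbb R^{N\times d}$ be a causal contraction, and let $\Theta\in\mathbb R^{N\times N}$ be a lower triangular contraction with positive diagonal. Put $\Gamma=[J^\T\Theta]_<$. Then for every $\beta>0$,
\begin{equation}\label{eq:det}
\tfrac12\log\det\big(I+\beta(1+\beta)\Gamma^\T\Gamma\big)\le-\beta\log\det\Theta .
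\end{equation}
\end{theorem}

\begin{proof}
Put $\alpha=1+\beta$ and $\gamma=\alpha\beta$. Factor $I+\gamma\Gamma^\T\Gamma=F^\T F$, with $F$ lower triangular with diagonal entries $e^{r_j}$. This is the Cholesky factorization in reversed order. The left side of \eqref{eq:det} equals $\sum_jr_j$. Define
\[
A=F^{-1},\qquad\Psi=\sqrt\gamma\,J\Gamma A .
\]
Then
\begin{equation}\label{eq:col}
A^\T A+\Psi^\T\Psi\preceq A^\T(I+\gamma\Gamma^\T\Gamma)A=I,
\end{equation}
and in particular $r_j\ge0$. Both $\Gamma A$ and $\Psi$ are strictly causal. Consequently,
\begin{equation}\label{eq:sinh}
\sqrt\gamma\,\langle\Theta,\Psi\rangle=\gamma\langle J^\T\Theta,\Gamma A\rangle=\gamma\langle\Gamma,\Gamma A\rangle=\tr(F^\T-A)=2\sum_j\sinh r_j .
\end{equation}

We now bound $\langle\Theta,\Psi\rangle$ from above. For an arbitrary orthogonal matrix $\Omega$, set
\[
E_0=\alpha\Omega-\beta I,\qquad E_1=\Omega,\qquad E_2=\sqrt\gamma\,(I-\Omega).
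\]
Since $\alpha^2+\beta^2=1+2\gamma$,
\[
\|E_0\|^2=\|E_1\|^2+\|E_2\|^2=N+2\gamma\tr(I-\Omega).
\]
By \eqref{eq:col}, $\|E_1A+E_2\Psi\|^2\le\|E_1\|^2+\|E_2\|^2$. The Cauchy--Schwarz inequality for $\langle E_0,E_1A+E_2\Psi\rangle$ then yields
\begin{equation}\label{eq:affine}
\tr\big[(\alpha I-\beta\Omega)A\big]+\sqrt\gamma\,\tr\big[(\alpha\Omega^\T+\beta\Omega-(\alpha+\beta)I)\Psi\big]\le N+2\gamma\tr(I-\Omega).
\end{equation}
Both sides of \eqref{eq:affine} are affine in $\Omega$. By the singular value decomposition, every square contraction is a convex combination of orthogonal matrices. So \eqref{eq:affine} also holds for $\Omega=\Theta$.

Write $x_j=1-e^{-r_j}$ and $z_j=1-\Theta_{jj}$. Both lie in $[0,1)$. Triangularity gives $\tr(\Theta\Psi)=\tr\Psi=0$ and
\[
\tr[(\alpha I-\beta\Theta)A]=\sum_j(1+\beta z_j)(1-x_j).
\]
Using \eqref{eq:sinh} and $2\gamma-\beta=\beta(2\beta+1)$, we obtain
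\begin{align*}
2\alpha\sum_j\sinh r_j&\le\sum_j\big[x_j+\beta x_jz_j+\beta(2\beta+1)z_j\big]\\
&\le\sum_j\Big[x_j+\frac{x_j^2}2+\beta(2\beta+1)\Big(z_j+\frac{z_j^2}2\Big)\Big]\\
&\le\sum_jr_j-\beta(2\beta+1)\log\det\Theta .
\end{align*}
The second line uses $\beta xz\le(x^2+\beta^2z^2)/2$, and the third uses $t+t^2/2\le-\log(1-t)$. Since $\sinh r_j\ge r_j$ and $2\alpha-1=2\beta+1$, this proves \eqref{eq:det}.
\end{proof}

\section{The Harmonic Law}\label{sec:law}

\subsection{Reduction to Nonanticipative Compression}

Fix a critical triple. Solving $X^\circ=B(Y^\circ-HX^\circ)+V$ for $X^\circ$ gives
\begin{equation}\label{eq:S}
X^\circ=(I+BH)^{-1}V+S,\qquad S\triangleq B(I+HB)^{-1}Y^\circ .
\end{equation}
The first term is known to the encoder in advance. The \emph{feedback signal} $S$ is a strictly causal function of $Y^\circ$.

A \emph{description} of $S$ consists of a sequence $U^n$ and estimates $\hat S_i$. Each $U_i$ is generated from $U^{i-1}$, $(Y_0^\circ,\ldots,Y_{i-1}^\circ)$ and fresh randomness, and $\hat S_i$ is a function of $U^i$. The \emph{rate} of the description is $\sum_{i\ge1}I(Y_0^\circ,\ldots,Y_{i-1}^\circ;U_i|U^{i-1})$, and its \emph{distortion} is $\E|S-\hat S|^2$. Every reproduction kernel in the nonanticipative RDF problem for the source $S$ defines a description.

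\begin{lemma}(Exact simulation of the ideal system)\label{lem:sim}\\
Given a description of $S$ with rate $R$ and distortion $D<\infty$, there is a scheme with the same feedback symbols such that
\[
\mathbb I_f=c,\qquad\mathbb I_b=R,\qquad\E|X|^2=P_0+D .
\]
In this scheme the receiver recovers $Y^\circ$ exactly.
\end{lemma}

\begin{proof}
Take $M=V$ and $X=(I+BH)^{-1}V+\hat S$, and put $e=S-\hat S$. Suppose that the receiver knows $Y^\circ$ and $e$ up to time $i-1$. It can then compute $S_i$, generate $U_i$, and compute $e_i$. By \eqref{eq:S}, $X_j=X_j^\circ-e_j$ for $j\le i$. Hence the receiver obtains
\[
Y_i^\circ=Y_i+(He)_i .
\]
By induction, the scheme is well defined. Given $U^i$, the real and ideal outputs up to time $i$ determine each other. Thus $\mathbb I_b=R$ and $\mathbb I_f=I(V;Y^\circ,U^n)=I(V;Y^\circ)=c$.

The error $e_i$ is a function of $Y_0^\circ,\ldots,Y_{i-1}^\circ$ and independent randomness. By Lemma~\ref{lem:crit}, 2), it is independent of the centered vector $X_i^\circ$. Therefore $\E|X|^2=P_0+\E|e|^2$.
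\end{proof}

The whole effect of limited feedback is thus an energy cost. To bound it, let $K_S$ be the covariance of $S$ and put
\[
L(\sigma)\triangleq\tfrac12\log\det(I+\sigma^{-2}K_S),\qquad\sigma>0 .
\]

\begin{lemma}(Descriptions of the feedback signal)\label{lem:desc}\\
For every $\sigma>0$ the following exist.\\
1) A description with rate $L(\sigma)$ and distortion at most $2\sigma^2L(\sigma)$.\\
2) A zero-delay digital description with length at most $\kappa_1L(\sigma)$ and distortion at most $2\kappa_2\sigma^2L(\sigma)$, where
\[
\kappa_1=1+\frac{\log(2\pi e/3)}{\log3}<2.59,\qquad\kappa_2=\frac2{\log3}<1.83 .
\]
\end{lemma}

\begin{proof}
1) Note that $S_0=0$. For $i\ge1$, let $U_i$ be $S_i$ plus independent $\mathcal N(0,\sigma^2I)$ noise. The rate is $L(\sigma)$.

List the scalar coordinates of $S$ in time order. Let $v_j$ be the conditional variance of the $j$th one, given the noisy versions of its predecessors. Then $L(\sigma)=\frac12\sum_j\log(1+v_j/\sigma^2)$. Once its own noisy version is observed, the $j$th coordinate is estimated with error variance
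\[
\frac{\sigma^2v_j}{\sigma^2+v_j}\le\sigma^2\log(1+v_j/\sigma^2).
\]
Summing over $j$ gives the distortion bound.

2) See Appendix~\ref{app:zd}.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}(Harmonic law)\label{thm:main}\\
For every linear Gaussian channel \eqref{eq:channel} and all $P,R>0$, the following hold.\\
{\bf Part A.}
\[
\frac1{C_{0,n}(P,R)}\le\frac1{C^{fb}_{0,n}(P)}+\frac1R .
\]
{\bf Part B.}
\[
\frac1{C^{zd}_{0,n}(P,R)}\le\frac1{C^{fb}_{0,n}(P)}+\frac5R .
\]
\end{theorem}

\begin{proof}
Take $(k_1,k_2)=(1,1)$ for Part A and $(k_1,k_2)=(5/\kappa_2,\kappa_2)$ for Part B. In the second case $k_1\ge\kappa_1$. Write $C=C^{fb}_{0,n}(P)$ and set
\[
\beta=\frac R{k_1C},\qquad c=\frac{\beta C}{\beta+k_2},\qquad\text{so that}\qquad\frac1c=\frac1C+\frac{k_1k_2}R .
\]
By Lemma~\ref{lem:crit}, 3), there are $P_0\in(0,P)$ with $C^{fb}_{0,n}(P_0)=c$ and a critical triple $(B,K,\lambda)$ of energy $P_0$. Inequality \eqref{eq:gap} gives $C\le c+\frac\lambda2(P-P_0)$. Since $C-c=k_2c/\beta$,
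\begin{equation}\label{eq:slack}
P-P_0\ge\frac{2k_2c}{\lambda\beta}.
\end{equation}

Choose $\sigma^{-2}=\lambda\beta(1+\beta)$. We have $S=B\Theta^{-1}G^{-1}Y^\circ$, and $G^{-1}Y^\circ$ is white. Using $\Theta^\T\Theta\preceq I$, and then Theorem~\ref{thm:det} with $\Gamma=\sqrt\lambda B$, we get
\begin{align*}
L(\sigma)&=c+\tfrac12\log\det\big(\Theta^\T\Theta+\sigma^{-2}B^\T B\big)\\
&\le c+\tfrac12\log\det\big(I+\beta(1+\beta)\Gamma^\T\Gamma\big)\le(1+\beta)c .
\end{align*}
Because $k_2\ge1$, the description in Lemma~\ref{lem:desc} has rate (Part A) or length (Part B) at most
\[
k_1(1+\beta)c\le k_1\beta C=R .
\]
Its distortion is at most $2k_2\sigma^2(1+\beta)c=2k_2c/(\lambda\beta)$, which is at most $P-P_0$ by \eqref{eq:slack}. Lemma~\ref{lem:sim} now gives an admissible scheme with $\mathbb I_f=c$.
\end{proof}

\begin{remark}(Range of interest)\\
In the setting of \cite{ebert,cp}, half of the feedback capacity is available with no feedback at all. Part A is therefore of interest when $R>C^{fb}_{0,n}(P)$. In that range it bounds the loss by $(C^{fb}_{0,n}(P))^2/(R+C^{fb}_{0,n}(P))$.
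\end{remark}

\subsection{Application to Channel Coding}

\begin{corollary}(Codes with zero-delay digital feedback)\label{cor:code}\\
For a channel \eqref{eq:channel} and $P,R>0$, define $c$ by $1/c=1/C^{fb}_{0,n}(P)+5/R$, and let $0<\delta\le c/2$. There is a code with shared randomness that has $\lfloor e^{c-2\delta}\rfloor$ equiprobable messages, expected energy at most $P$, zero-delay digital feedback of length at most $R$, and error probability at most $2c/\delta^2+e^{-\delta}$.
\end{corollary}

\begin{proof}
Use the scheme of Part B, with $V$ replaced by a codeword from a shared codebook of independent $\mathcal N(0,K)$ vectors. The transmitted codeword has the law of $V$, so the expected energy and the length are unchanged. The receiver decodes from $Y^\circ$.

Let $\varrho_j$ be the canonical correlations of $(V,Y^\circ)$. The information density of this Gaussian pair has mean $c=-\frac12\sum_j\log(1-\varrho_j^2)$ and variance $\sum_j\varrho_j^2\le2c$. Apply F4 and Chebyshev's inequality.
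\end{proof}

In particular, suppose that $C^{fb}_{0,n}((n+1)P)/(n+1)\to\bar C\in(0,\infty)$. Then every rate below $(1/\bar C+5/R)^{-1}$ is achievable with shared randomness, average power $P$, and on average $R$ nats of feedback per channel use.

\section{Converse Theorems}\label{sec:conv}

\subsection{Sharpness of the Harmonic Law}

By \eqref{eq:gap}, a nearly optimal scheme must track $BW$ in the directions where $J$ is small. This is again a nonanticipative compression problem. We choose a channel for which $BW$ is a random walk, and obtain the following.

\begin{theorem}(Sharpness)\label{thm:sharp}\\
For every $\eta>0$ there are a time-varying channel \eqref{eq:white} with scalar inputs and outputs, and numbers $P,R>0$, such that
\[
\frac1{C_{0,n}(P,R)}\ge\frac1{C^{fb}_{0,n}(P)}+\frac{1-\eta}R .
\]
Both $C^{fb}_{0,n}(P)$ and $R/C^{fb}_{0,n}(P)$ can be taken arbitrarily large.
\end{theorem}

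\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Since $C^{zd}_{0,n}\le C_{0,n}$, the best coefficient in Part B of Theorem~\ref{thm:main} lies between $1$ and $5$.

\subsection{Channels Outside the Gaussian Class}

A channel whose kernels depend on past outputs can simply require the encoder to repeat a long random output. One might still expect a law like \eqref{eq:law} for channels with \emph{input memory only}, that is, with kernels $q_i(dy_i|x^i)$. This class contains \eqref{eq:white}. One might also expect the reverse directed information $\sum_{i\ge1}I(Y^{i-1};X_i|X^{i-1})$ to measure the feedback that an input needs. Both expectations fail.

\begin{theorem}(Exponential feedback can be necessary)\label{thm:exp}\\
For every integer $a\ge3$ there is a finite-alphabet channel with input memory only, horizon $n=1$ and no transmission cost, for which the following hold.\\
1) $6\log a\le C^{fb}_{0,1}\le6\log a+\log2$. Directed information $6\log a$ is attained by an input whose reverse directed information is at most $\log2$.\\
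2) $C_{0,1}(R)\le\frac{11}2\log a+4$ for all $R\le a$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

In this channel the encoder needs a single bit of the first output, but the receiver does not yet know which one.

\section{Conclusion}

For linear Gaussian channels under an average energy constraint, feedback proportional to the capacity suffices to approach the feedback capacity, whatever the dimension. The tradeoff obeys the harmonic law \eqref{eq:law}, whose coefficient is optimal. The proof and its converse both pass through nonanticipative compression, and so connect the two extremum problems considered in \cite{cs}. For general channels with input memory, exponentially more feedback can be necessary. We have not determined $C_{0,n}(P,R)$ for an individual channel, the worst case at a fixed ratio $R/C^{fb}_{0,n}(P)$, or the best coefficient for zero-delay digital feedback.

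\appendices

\section{Background Material}\label{app:back}

\noi{\bf F1. Variational equality} \cite[Theorem IV.1, Part A]{cs}. Let $Q(\cdot|x^n)=\otimes_{i=0}^nq_i$ be the channel. For every probability measure $\nu$ on the output sequences,
\[
I(X^n\to Y^n)\le\E\log\frac{dQ(\cdot|X^n)}{d\nu}(Y^n),
\]
with equality when $\nu$ is the law of $Y^n$.

\medskip
\noi{\bf F2. Conditional entropy power} \cite{egk}. Let $\zeta$ be real with finite variance and finite $h(\zeta|\mathcal F)$, and put $\mathsf N(\zeta|\mathcal F)=e^{2h(\zeta|\mathcal F)}/(2\pi e)$. Then $\mathsf N(\zeta|\mathcal F)\le\E(\zeta-\hat\zeta)^2$ for every $\mathcal F$-measurable $\hat\zeta$. If $w$ is standard Gaussian and independent of $(\zeta,\mathcal F)$, then $\mathsf N(a\zeta+bw|\mathcal F)\ge a^2\mathsf N(\zeta|\mathcal F)+b^2$.

\medskip
\noi{\bf F3. Dithered quantization} \cite{zf}. Let $\zeta$ be real with finite variance, and let $\omega$ be uniform on $[-q/2,q/2]$ and independent of $(\zeta,\mathcal F)$. Let $k$ be the integer nearest to $(\zeta+\omega)/q$, and put $z=kq-\omega$. Then $z-\zeta$ is uniform on $[-q/2,q/2]$ and independent of $(\zeta,\mathcal F)$. Moreover, $H(k|\omega,\mathcal F)=h(z|\mathcal F)-\log q$.

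\medskip
\noi{\bf F4. Random coding} \cite{shannon}. Let $\imath$ be the information density of an input--output pair. A code with $m$ codewords drawn independently from the input law has a decoder with average error probability at most $\Pp(\imath\le\log m+\delta)+e^{-\delta}$, for any $\delta>0$.

\medskip
\noi{\bf F5. Change of measure and Hoeffding's lemma} \cite{blm}. For bounded $f$, $\E_\mu f\le\mathbb D(\mu\|\nu)+\log\E_\nu e^f$. If $F$ is a sum of $m$ independent variables, each confined to an interval of length $l$, then $\E e^{t(F-\E F)}\le e^{mt^2l^2/8}$ for real $t$.

\section{Proof of Lemma~\ref{lem:desc}, 2)}\label{app:zd}

\noi{\it Sampling pattern.} List the scalar coordinates of $S$ in time order as $S^{(1)},\ldots,S^{(d)}$. We draw a pattern $\xi\in\{0,1\}^d$ and variances $\tau_j^2$ recursively, independently of $S$.

Given $\xi_1,\ldots,\xi_{j-1}$, let $v_j$ be the error variance of the best linear estimate of $S^{(j)}$ from the observations $S^{(l)}+N_l$ with $l<j$ and $\xi_l=1$. Here the $N_l$ are centered, uncorrelated with each other and with $S$, and have variances $\tau_l^2$. Put
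\[
\pi_j=\min\{1,v_j/(2\sigma^2)\},\qquad\tau_j^2=\pi_j\sigma^2,
\]
and let $\xi_j=1$ with probability $\pi_j$. The coordinates of $S_0=0$ are never sampled.

Let $\Xi$ be diagonal, with entries $\tau_j^{-2}$ where $\xi_j=1$ and $0$ elsewhere. Then $\E\,\Xi\preceq\sigma^{-2}I$. The chain rule, applied with Gaussian $N_l$, gives the identity
\[
\mathcal L\triangleq\tfrac12\sum_{j:\,\xi_j=1}\log(1+v_j/\tau_j^2)=\tfrac12\log\det\big(I+K_S^{1/2}\Xi K_S^{1/2}\big).
\]
By concavity of $\log\det$, $\E\mathcal L\le L(\sigma)$. Every sampled coordinate has $v_j/\tau_j^2\ge2$. Hence
\begin{equation}\label{eq:count}
\E\sum_j\pi_j=\E\sum_j\xi_j\le\frac{2L(\sigma)}{\log3}.
\end{equation}

\noi{\it Length.} Let $U_0$ consist of the pattern and of independent dithers. Quantize each sampled coordinate as in F3, with step $\sqrt{12}\,\tau_j$. Given the pattern, the quantization errors have the properties required of the $N_l$.

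Fix the pattern. By F3 and the Gaussian bound on differential entropy, the $j$th index has entropy, given the dithers and the earlier indices, at most
\[
\tfrac12\log\big(2\pi e(v_j+\tau_j^2)\big)-\log(\sqrt{12}\,\tau_j)=\tfrac12\log(1+v_j/\tau_j^2)+\tfrac12\log(\pi e/6).
\]
A conditional Shannon code adds at most $\log2$ for each sample. Let $U_i$ be the concatenation of the words for the sampled coordinates of $S_i$. Given $U^{i-1}$, these concatenations form a prefix-free set. By \eqref{eq:count}, the length is at most
\[
\E\mathcal L+\tfrac12\log(2\pi e/3)\,\E\sum_j\xi_j\le\kappa_1L(\sigma).
\]

\noi{\it Distortion.} Estimate $S^{(j)}$ linearly from the samples up to index $j$. If $\pi_j<1$, the error variance is at most $v_j=2\sigma^2\pi_j$. If $\pi_j=1$, it is at most $\tau_j^2=\sigma^2$. By \eqref{eq:count}, the distortion is at most $2\sigma^2\,\E\sum_j\pi_j\le2\kappa_2\sigma^2L(\sigma)$.\qed

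\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\noi{\it The channel.} We choose $J$ and $\Theta$ first, and then build the channel around them. Fix $s\in(0,\frac12]$ and integers $k\ge2$, $\ell\ge3$. Divide the $n+1=(k+1)\ell$ times into consecutive blocks $0,\ldots,k$ of length $\ell$. Let $\mathbf1_j$ be the indicator vector of block $j$. With $b=s/(k\ell)$, define
\[
J=\frac1\ell\sum_{j=1}^k\mathbf1_j\mathbf1_{j-1}^\T,\qquad g=\sqrt b\sum_{j=1}^k\mathbf1_j,\qquad u=J^\T g=\sqrt b\sum_{j=0}^{k-1}\mathbf1_j .
\]
Then $|g|^2=s$ and $Ju=g$. The matrix $J^\T J$ is the orthogonal projection onto the span of $\mathbf1_0,\ldots,\mathbf1_{k-1}$. Let $\Theta$ be the lower triangular Cholesky factor of $I-gg^\T$, and put
\[
B=[J^\T\Theta]_<,\qquad K=uu^\T,\qquad G=(\Theta-JB)^{-1},\qquad H=GJ .
\]
The matrix $G$ is lower triangular with positive diagonal. Moreover, $I+HB=G\Theta$ and $K_Y=G(\Theta\Theta^\T+gg^\T)G^\T=GG^\T$. Thus $(B,K,1)$ is a critical triple for $H$. With $P=\|B\|^2+\tr K$, Lemma~\ref{lem:crit} gives
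\[
C^{fb}_{0,n}(P)=c=-\tfrac12\log(1-s).
\]

Put $\rho_j=1-\sum_{l\le j}g_l^2\in[\frac12,1]$, with $\rho_{-1}=1$. Eliminating the indices below $j$ from $I-gg^\T$ leaves the Schur complement $I-gg^\T/\rho_{j-1}$ on the remaining indices. Hence $\Theta_{tj}=-g_tg_j/\sqrt{\rho_{j-1}\rho_j}$ for $t>j$, and
\[
p_t\triangleq(BW)_t=-u_t\sum_{j<t}\frac{g_j}{\sqrt{\rho_{j-1}\rho_j}}\,W_j .
\]
Within each of the blocks $1,\ldots,k-1$, it follows that
\begin{equation}\label{eq:walk}
p_{t+1}=p_t-b_tW_t,\qquad b\le b_t\le2b .
\end{equation}

\noi{\it The loss is a tracking error.} Take any scheme with energy at most $P$ and $\mathbb I_b\le R$, and put $\Delta=X-p$. By \eqref{eq:fwd} and \eqref{eq:gap},
\begin{equation}\label{eq:lossD}
c-\mathbb I_f\ge D/2,\qquad D\triangleq\E\,\Delta^\T(I-J^\T J)\Delta .
\end{equation}
Fix one of the blocks $1,\ldots,k-1$ and number its times $1,\ldots,\ell$. Histories such as $U^t$ still include the earlier blocks. Write $\bar\Delta_t$ for the average of $\Delta_1,\ldots,\Delta_t$, define $\bar p_t$ in the same way, and put $a_t=(t-1)/t$. By the updating formula for a sum of squared deviations, this block contributes to $D$ the amount
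\[
\E\sum_{t=1}^\ell(\Delta_t-\bar\Delta_\ell)^2=\sum_{t=2}^\ell\delta_t,\qquad\delta_t\triangleq a_t\,\E(\Delta_t-\bar\Delta_{t-1})^2 .
\]

\noi{\it Cost of tracking.} For $t\ge2$ let $\zeta_t=p_t-\bar p_{t-1}$. By \eqref{eq:walk},
\[
\zeta_2=-b_1W_1,\qquad\zeta_{t+1}=a_t\zeta_t-b_tW_t .
\]
Put $\mathcal F_t=\sigma(M,U^t)$, $v_t=\mathsf N(\zeta_t|\mathcal F_t)$ and $R_t=I(Y^{t-1};U_t|U^{t-1})$. The inputs up to time $t$ are $\mathcal F_t$-measurable, so F2 gives $a_tv_t\le\delta_t$. Since $\zeta_{t+1}$ is a function of $(M,U^t,Y^t)$,
\[
h(\zeta_{t+1}|\mathcal F_t)-h(\zeta_{t+1}|\mathcal F_{t+1})\le I(Y^t;U_{t+1}|M,U^t)\le I(M,Y^t;U_{t+1}|U^t)=R_{t+1}.
\]
The noise $W_t$ is independent of $\mathcal F_t$ and of the earlier noise. Hence $2R_2\ge\log(b^2/v_2)$. For $2\le t<\ell$, F2 gives inductively that $v_{t+1}>0$ and
\[
2R_{t+1}\ge\log\frac{a_t^2v_t+b^2}{v_{t+1}}\ge2\log a_t+\log\frac{v_t}{v_{t+1}}+\log\Big(1+\frac{b^2}{\delta_t}\Big).
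\]
We have $\prod_{t=2}^{\ell-1}a_t=1/(\ell-1)$ and $v_\ell\le\E\zeta_\ell^2\le4b^2\ell$. Summation therefore yields
\[
2\sum_{t=2}^\ell R_t+\log(4\ell^3)\ge\sum_{t=2}^{\ell-1}\log\Big(1+\frac{b^2}{\delta_t}\Big).
\]
Add these inequalities over the $k-1$ blocks, and put $m=(k-1)(\ell-2)$. The function $\delta\mapsto\log(1+b^2/\delta)$ is convex and decreasing, so
\[
2R+k\log(4\ell^3)\ge m\log(1+mb^2/D).
\]
Together with \eqref{eq:lossD}, this gives
\begin{equation}\label{eq:finite}
c-C_{0,n}(P,R)\ge\frac{mb^2/2}{\exp\big\{(2R+k\log(4\ell^3))/m\big\}-1}.
\end{equation}

\noi{\it Choice of parameters.} Take $R=\sqrt\ell$, and let $\ell\to\infty$ with $k$ and $s$ fixed. The exponent in \eqref{eq:finite} is asymptotic to $2R/m$ and tends to $0$. Also $mb\to s(1-1/k)$. Since $C_{0,n}(P,R)\le c$,
\[
\liminf_{\ell\to\infty}R\Big(\frac1{C_{0,n}(P,R)}-\frac1c\Big)\ge\liminf_{\ell\to\infty}\frac{R\,(c-C_{0,n}(P,R))}{c^2}\ge\Big(\frac s{2c}\Big)^2\Big(1-\frac1k\Big)^2 .
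\]
The right side tends to $1$ as $s\downarrow0$ and $k\to\infty$.

Finally, place $r$ copies of the channel one after another in time. The block diagonal triple is critical, with energy $rP$ and information $rc$. The same argument over $r(k-1)$ blocks, with feedback $rR$, multiplies the right side of \eqref{eq:finite} by $r$. So the feedback capacity can be made arbitrarily large without changing the coefficient.\qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\noi{\it The channel.} Write $[a]=\{1,\ldots,a\}$ and $m=a^4$. The first input $X_0=(T,A_1,A_2)\in[m]\times[a]^2$ consists of an address and two words. The first output is $Y_0=(Z_1,\ldots,Z_m)$, where $Z_j=(E_j,O_j)\in\{1,2\}\times[a]$. All the $E_j$, and the $O_j$ with $j\ne T$, are independent and uniform, while $O_T=A_{E_T}$. The second input is $X_1\in\{1,2\}$, and the second output is $Y_1=(T,A_{X_1})$. Neither kernel depends on a past output.

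\medskip
1) Take $X_0$ uniform and $X_1=3-E_T$. The outputs then determine $X_0$, so the directed information is $\log(ma^2)=6\log a$. The reverse directed information is at most $H(X_1)\le\log2$. For any input, the directed information is at most $H(X_0,X_1)\le6\log a+\log2$.

\medskip
2) First suppose that $U_0$ is constant. Write $U=U_1$, $Z=Z_T$ and $R'=I(Y_0;U)$. The chain $M-(T,Z)-(Y_0,U)$ is Markov, and $H(T,Z|M)=\log2$. Hence
\begin{align}
\mathbb I_f&=I(M;T,Z)+I(M;A_{X_1}|T,Y_0,U)\nonumber\\
&\le H(T,Z)-\log2+H(A_{X_1}|Z)\nonumber\\
&\le H(T,Z)+\Pp(X_1\ne E_T)\log a .\label{eq:split}
\end{align}
Let $g(t,z)=2ma\,\Pp(T=t,Z=z)$ be the density of $(T,Z)$ with respect to the uniform law, and put $\epsilon=\Pp(g(T,Z)>a)$. Since $x\log x\ge-1/e$,
\begin{equation}\label{eq:ent}
H(T,Z)=\log(2ma)-\E\log g(T,Z)\le\log(2ma)-\epsilon\log a+1/e .
\end{equation}

It remains to bound $\Pp(X_1\ne E_T)$. For each fixed feedback value $u$, define
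\[
\psi(t,z,u)=\Pp\big(f_1(M,u)\ne E_T\,\big|\,T=t,Z=z\big)-\tfrac12,\qquad\psi'=\psi\,\mathbf1_{\{g\le a\}} .
\]
Then $|\psi|\le\frac12$. The variable $E_T$ is uniform and independent of $M$, so $\E\psi(T,Z,u)=0$. It follows that $\mu_u\triangleq\E\psi'(T,Z,u)\le\epsilon/2$. By the Markov property,
\begin{equation}\label{eq:adv}
\Pp(X_1\ne E_T)-\tfrac12=\E\psi(T,Z,U)\le\epsilon/2+\E\psi'(T,Z,U).
\end{equation}

Let $\nu$ be the uniform law on the alphabet of $Y_0$. For $y=(z_1,\ldots,z_m)$ we have $\Pp(T=t,Y_0=y)=\nu(y)g(t,z_t)/m$. Put
\[
\bar g(y)=\frac1m\sum_tg(t,z_t),\qquad F_u(y)=\frac1m\sum_tg(t,z_t)\psi'(t,z_t,u).
\]
The function $\bar g$ is the density of $Y_0$ with respect to $\nu$, and $\bar g\le2a$. Also $|F_u|\le\bar g/2$ and $\E_\nu F_u=\mu_u$. Since $T$ and $U$ are independent given $Y_0$,
\[
\E\psi'(T,Z,U)=\E\big[F_U(Y_0)/\bar g(Y_0)\big].
\]

Under $\nu$, $F_u$ is a sum of $m$ independent terms, each confined to an interval of length $a/m$. The divergence of the law of $(Y_0,U)$ from the product of $\nu$ and the law of $U$ is at most $R'+\log(2a)$. By F5, for every $x>0$,
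\[
x\,\E|F_U(Y_0)-\mu_U|\le R'+\log(4a)+\frac{x^2a^2}{8m}.
\]
Optimizing over $x$ gives
\[
\E|F_U(Y_0)-\mu_U|\le\chi(R')\triangleq\frac1a\sqrt{\frac{R'+\log(4a)}2}.
\]
For $\theta>0$ we have $\Pp(\bar g(Y_0)<\theta)\le\theta$, and also $\E[1/\bar g(Y_0)]\le1$. Splitting according to whether $\bar g(Y_0)<\theta$, we obtain
\[
\E\big[F_U(Y_0)/\bar g(Y_0)\big]\le\frac\theta2+\frac\epsilon2+\frac{\chi(R')}\theta .
\]
Take $\theta=\sqrt{2\chi(R')}$. Then \eqref{eq:adv} gives $\Pp(X_1\ne E_T)\le\frac12+\epsilon+\sqrt{2\chi(R')}$. When this and \eqref{eq:ent} are inserted in \eqref{eq:split}, the terms in $\epsilon$ cancel:
\[
\mathbb I_f\le\tfrac{11}2\log a+\log2+1/e+\sqrt{2\chi(R')}\,\log a .
\]

The right side is concave and increasing in $R'$. For general $U_0$, we may therefore condition on $U_0$ and average, which gives the same bound with $R$ in place of $R'$. For $R\le a$ and $a\ge3$ we have $\chi(R)\le a^{-1/2}$. The last term is then at most $\sqrt2\,a^{-1/4}\log a\le4\sqrt2/e$. Since $\log2+1/e+4\sqrt2/e<4$, the proof is complete.\qed

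\end{document}
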